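# Storage capacity of short-range lattice liquids: retrieval, mixing and localization beyond mean field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field models of liquids with $N$ components can store of order $N$ target compositions. We determine how many targets can coexist at equilibrium when molecules interact only with their neighbours. Consider a fully packed mixture on $\mathbb Z^d$, $d\ge3$, with coordination number $z=2d$. Take random targets enriched in about $Q$ components, where $Q/N\to0$ and $Q$ exceeds every power of $\log N$. We prove that the number of targets retrievable as nearly ideal liquid phases, maximized over all nearest-neighbour pair interactions, is asymptotically
$$p_*=\min\{N,\ (N/Q)^{2-2/z}\}.$$
Localization sets the first term and mixing sets the second. Below $p_*$ we construct an interaction for which all targets coexist exactly and no spurious phase exists. We also prove a bound for arbitrary many-body interactions of fixed range. For nearly orthogonal targets, fixed overlap and bounded entropy cost per site, the number of retrievable targets is bounded independently of $N$.

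**Significance statement.** Theories of condensate design usually let each molecule feel the average composition of its phase. A molecule in a short-range liquid must instead recognize its phase from a few neighbours. This work computes the resulting limit for a three-dimensional lattice liquid with pair interactions and sparse random targets. When targets contain a fixed fraction of all components, adding components does not allow an unlimited number of well-mixed phases, even with nonlinear interactions of fixed range.

## INTRODUCTION

The condensates of a cell have controlled compositions and draw on a shared pool of molecules. Which interactions allow this, and how many such phases can one mixture hold?

Theory has addressed these questions mainly through mean-field free energies. Early work considered random interactions [1], and later work designed the interactions numerically [2–4]. Braz Teixeira, Carugno, Neri and Sartori gave an explicit solution, the *liquid Hopfield model* [5,6]. With a cubic repulsion, it has up to $N-1$ locally stable target states, even when each target contains half of the components. Their analysis identifies *localization* on a few components as the main obstacle to retrieval.

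Mean-field theory ignores the fact that a molecule has finitely many neighbours. Lattice simulations with a few enriched components per target follow the mean-field predictions [2]. To our knowledge, however, no theorem says how many overlapping targets a short-range liquid can hold. An answer requires two things: excluding every interaction above some threshold, and constructing infinite-volume phases below it, without any symmetry relating the targets.

We do both for nearest-neighbour pair interactions and sparse random targets, and the two thresholds agree, including the prefactor. In three dimensions the capacity is $\min\{N,(N/Q)^{5/3}\}$. We then show that, for dense targets, no interaction of fixed range reaches the extensive capacity of Ref. [5] with well-mixed equilibrium phases.

We first define the model and state the capacity theorem. We then describe the two states that compete with retrieval, give an optimal interaction, and treat nonlinear interactions. Standard tools are stated in *Materials and Methods*, and all proofs are in the Supplementary Information (SI).

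## RESULTS

**Lattice liquids.** Each site $x\in\mathbb Z^d$ holds one component $\sigma_x\in\{1,\dots,N\}$. In units of $k_BT$ the energy is
$$-\sum_{\langle x,y\rangle}J_{\sigma_x\sigma_y},$$
where the sum runs over nearest neighbours and $J$ is any real symmetric matrix. Chemical potentials are included through $J_{ij}\to J_{ij}+(\mu_i+\mu_j)/z$.

A translation-invariant state $\nu$ has an entropy per site $s(\nu)$. It also has a *contact distribution* $\pi_\nu$, the law of $(\sigma_0,\sigma_e)$ averaged over the $z$ unit vectors $e$. The pressure is
$$P(J)=\max_\nu\,[\,s(\nu)+d\,\pi_\nu(J)\,].\tag{1}$$
The maximizers are the *equilibrium states*. We call the ergodic ones *phases*.

**Targets and retrieval.** The targets are sets $S_1,\dots,S_p$ of components. Each component belongs to each target independently with probability $q$. Put
$$Q=qN,\qquad L=\log(1/q),\qquad \Lambda=\min\{L,\log Q\}.$$
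We work along any sequence $N\to\infty$ with
$$q\to0,\qquad \frac{\log Q}{\log\log N}\to\infty.\tag{2}$$

A state $\nu$ *retrieves $S$ with error $\varepsilon$* if
$$\nu(\sigma_0\notin S)\le\varepsilon/L\qquad\text{and}\qquad s(\nu)\ge\log|S|-\varepsilon.\tag{3}$$
The first condition says that the target components fill the phase. The second says that they form a liquid, with nearly the ideal entropy of mixing that mean-field theories assume.

**Capacity of pair interactions.**

**Theorem 1.** *Assume (2), fix $\eta\in(0,1)$, and let*
$$p_*=\min\{N,\ q^{-(2-2/z)}\}.$$
*The following hold with probability tending to one.*

*(a) Let $d\ge3$ and $p\le(1-\eta)p_*$. There is a matrix $J$, with entries in $[-2^dL,0]$, for which every target is retrieved by its own phase with error $o(1)$. Moreover, every phase of $J$ retrieves one of the targets with error $o(1)$.*

*(b) Let $d\ge2$, $0\le\varepsilon\le\Lambda/(60d)$ and $p\ge(1+\eta)e^{30\varepsilon}p_*$. No matrix $J$ has equilibrium states that retrieve all $p$ targets with error $\varepsilon$.*

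For $d\ge3$ and vanishing error, the capacity is therefore $(1+o(1))p_*$. The exponent does not depend on a strict definition of a liquid: by (b), any error $\varepsilon=o(\Lambda)$ still gives $p\le p_*^{1+o(1)}$.

The density $q$ may vanish arbitrarily slowly. Hence the law also holds for $N\to\infty$ at fixed small $q$, with errors that vanish as $q\to0$. In that regime the capacity does not grow with $N$.

**Mixing and localization.** The two terms of $p_*$ come from two constraints on any equilibrium state. We write $H$ for Shannon entropy.

**Proposition 2.** *Every equilibrium state $\nu$ of every matrix $J$ satisfies*
$$s(\nu)\ge d\,H(\pi_\nu)-(z-1)\log N,\tag{4}$$
$$s(\nu)\ge \tfrac12\,[H(\pi_\nu)-\log N].\tag{5}$$

Neither inequality contains $J$. If the targets coexist, their average is also an equilibrium state. Its entropy per site is only about $\log Q$, but its contact distribution is spread over all the targets. For $p>p_*$ these two facts contradict (4) or (5).

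The following heuristic count shows the mechanism. A fraction $\theta\approx pq^2$ of all pairs share a target and must be allowed to touch. Three states use only such contacts.

| State | Structure | Entropy per site | Beats retrieval when |
|---|---|---|---|
| Retrieval | components of one target | $\log Q$ | — |
| Mixed | different contacts use different targets | $\log N+d\log\theta$ | $p>q^{-(2-2/z)}$ |
| Localized | one component fills a sublattice, its partners fill the other | $\frac12\log(N\theta)$ | $p>N$ |

In three dimensions, mixing limits the capacity for $Q>N^{2/5}$ and localization limits it for $Q<N^{2/5}$.

**An optimal interaction.** Let $T_i$ be the set of targets that contain component $i$, and put
$$D=(1-\eta/2)\,p_*q.$$
Call $i$ *regular* if $|T_i|\le D$. Two distinct regular components are *bonded, with label $\alpha$*, if $T_i\cap T_j=\{\alpha\}$. Set
$$J_{ij}=\begin{cases}t_\alpha&\text{if } i,j\text{ are bonded with label }\alpha,\\-2^dL&\text{otherwise,}\end{cases}\tag{6}$$
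where $t\in[-1,0]^p$ and $\max_\alpha t_\alpha=0$.

This is a pruned version of the clipped Hebbian rule of Willshaw et al. [7]. The numbers $t_\alpha$ compensate for small differences in free energy between the targets. We prove that some choice, with all $t_\alpha=o(1)$, gives exact coexistence. No many-body term is needed.

**Arbitrary nonlinear interactions.** We now allow any translation-invariant interaction of finite range, with terms of any order and any strength. Here $z$ denotes the number of sites on which the conditional law of $\sigma_0$ depends. One component may be a solvent, and we do not assume (2).

Fix a strictly positive reference composition $\bar\rho$. The *entropy cost* of a state is its relative entropy per site with respect to the ideal mixture $\bar\rho$,
$$I(\nu)=-\sum_i\nu(\sigma_0=i)\log\bar\rho_i-s(\nu).$$

**Theorem 3.** *Let $g^1,\dots,g^p$ be vectors with entries in $[-1,1]$ whose Gram matrix $\big(\sum_i\bar\rho_ig_i^\alpha g_i^\beta\big)_{\alpha\beta}$ has operator norm at most $\Gamma$. Suppose one interaction has translation-invariant Gibbs states $\nu^1,\dots,\nu^p$ with overlaps $\nu^\alpha(g^\alpha_{\sigma_0})\ge a>0$ and costs $I(\nu^\alpha)\le I$. Then*
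$$p\le\frac{4\Gamma}{a^2}\exp\!\left[\frac{4\big((z+1)I+1\big)}{a}\right].\tag{7}$$

Consider the retrieval states $\rho_i=\rho_*(1+a_*\gamma_i^\alpha)/N$ of Ref. [5], with orthogonal targets $\gamma_i^\alpha=\pm1$. Take $\bar\rho_i=\rho_*/N$ on the solutes and $1-\rho_*$ on the solvent. Take $g^\alpha=\gamma^\alpha$, extended by zero to the solvent. Then $\Gamma\le1$ and $a=\rho_*a_*$, and the mean-field entropy corresponds to $I\le\log2$.

At fixed $a$ and $z$, only boundedly many of these states can therefore be realized. Reaching $p\propto N$ requires
$$(z+1)I\ge\tfrac a4\log N-O(1).$$
The same conclusion holds for random targets of any fixed density. To see this, take $\bar\rho$ uniform and $g_i^\alpha=\mathbf 1_{i\in S_\alpha}-q$. With probability tending to one, $\Gamma=O(1)$ for $p\le N$, by the standard bound on the norm of a random matrix with bounded, centred, independent entries.

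## DISCUSSION

**Summary.** For sparse random targets, we have found the equilibrium capacity of a lattice liquid with pair contacts. Disjoint targets would give $N/Q$ phases. In three dimensions, sharing components raises this to $(N/Q)^{5/3}$, up to a ceiling of $N$. The ceiling equals the number allowed by the Gibbs phase rule, and it holds even though all entries of $J$ may be fine-tuned.

**Trade-off between retrieval and localization.** In mean field, nonlinear repulsion suppresses localization and leaves an extensive capacity [5]. At finite range a trade-off remains for every interaction. For uniform $\bar\rho$, the quantity $e^{-I(\nu)}=e^{s(\nu)}/N$ is an entropic participation ratio. At fixed $a$ and $\Gamma$, Theorem 3 forces it down to $O(p^{-a/(4z+4)})$ in some retrieval state. To store many dense targets, a liquid must either enlarge its neighbourhoods or restrict each site to a vanishing effective fraction of the components.

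**Relationship to previous work.** References [2,5,6] count metastable states, whereas we count equilibrium phases. Our results do not contradict their mean-field calculations.

Jacobs [2] introduced the graph of pairs that share a target as a tool for predicting capacity. He obtained the mean-field estimate $N^{(2Q-1)/(Q+1)}$ for fixed $Q$, which lies outside (2). Chen and Jacobs [3] designed mean-field mixtures with more than $N$ coexisting phases.

The coordination number is known to control the capacity of *solid* assemblies. Scaling arguments give $N^{1-2/z}$ for those [8], and Ref. [9] studies the effect of sparsity. The heuristic count above is in the same spirit.

The proof of Theorem 1(a) builds on reflection positivity [10,11], as applied to entropy-driven transitions by Kotecký and Shlosman [12]. Our passage from the torus to all equilibrium states is a variant of the argument of Biskup and Kotecký [13]. The localized state resembles the staggered phases of multicomponent Widom–Rowlinson models [14].

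**Perspective.** Theorem 1 does not cover bounded $Q$, solvent-rich phases, or the construction in $d=2$. Neither theorem addresses the lifetimes of metastable states. We also do not claim that (7) is sharp. It would be useful to know the optimal exponent for many-body interactions, and whether driven liquids can exceed the equilibrium limit.

## MATERIALS AND METHODS

**Conventions.** The infinite-volume limit is taken at fixed $N$. The symbols $o(1)$ and $O(1)$ refer to $N\to\infty$, uniformly in $t$ and in the target index. The letter $c$ denotes positive constants that depend only on $d$.

**Equilibrium states [15].** The equilibrium states are the translation-invariant Gibbs measures. They form a nonempty compact convex set, and their ergodic components are equilibrium states. If $J_k\to J$, limits of equilibrium states of $J_k$ are equilibrium states of $J$. The entropy $s$ is affine, and $H(\sigma_A)\ge|A|s(\nu)$ for every finite set $A$ of sites. We also use the entropy inequality
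$$\pi(F)\le \mathrm{KL}(\pi\|r)+\log r(e^F).\tag{8}$$

**Sidorenko's inequality for grids.** Kim, Lee and Lee [16] proved that every rectangular grid $G$ has Sidorenko's property. That is, for any symmetric nonnegative kernel $W$, the average of $\prod_{xy\in E(G)}W_{\sigma_x\sigma_y}$ over independent uniform spins is at least $(\text{average of }W)^{|E(G)|}$. Restricting the spins to a set $S$ and taking large boxes gives
$$P(J)\ge\log|S|+d\log\Big(|S|^{-2}\sum_{i,j\in S}e^{J_{ij}}\Big).\tag{9}$$

**Chessboard estimate [10,11].** Let $\mathbb P_n$ be the Gibbs measure on the torus $(\mathbb Z/2n\mathbb Z)^d$, which has $V$ sites. A *cube* is a translate of $\{0,1\}^d$. We identify each cube with $\{0,1\}^d$ by reducing coordinates modulo 2.

For every symmetric $J$, the measure $\mathbb P_n$ is reflection positive in planes through sites. Hence, for distinct cubes $C_l$ and events $A_l$ on $\{0,1\}^d$,
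$$\mathbb P_n(A_l\text{ holds on }C_l\text{ for all }l)\le\prod_l\mathbb P_n(A_l\text{ holds on every cube})^{1/V}.\tag{10}$$
We call $\mathsf W(A)=\limsup_n\mathbb P_n(A\text{ holds on every cube})^{1/V}$ the *weight* of $A$.

**The Knaster–Kuratowski–Mazurkiewicz (KKM) lemma [17].** Let $F_1,\dots,F_p$ be closed subsets of the probability simplex. If every point $\lambda$ lies in some $F_\alpha$ with $\lambda_\alpha>0$, then $\bigcap_\alpha F_\alpha\ne\emptyset$.

## References

1. R. P. Sear and J. A. Cuesta, Phys. Rev. Lett. **91**, 245701 (2003).
2. W. M. Jacobs, Phys. Rev. Lett. **126**, 258101 (2021).
3. F. Chen and W. M. Jacobs, *Programmable phase behavior in fluids with designable interactions*, arXiv:2301.12958.
4. D. Zwicker and L. Laan, PNAS **119**, e2201250119 (2022).
5. R. Braz Teixeira, G. Carugno, I. Neri and P. Sartori, *Liquid Hopfield model: retrieval and localization in multicomponent liquid mixtures*, arXiv:2310.18853.
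6. D. Marcato, R. Braz Teixeira, I. Neri and P. Sartori, *Metastable phase separation and information retrieval in multicomponent liquids*, arXiv:2509.10705.
7. D. J. Willshaw, O. P. Buneman and H. C. Longuet-Higgins, Nature **222**, 960 (1969).
8. A. Murugan, Z. Zeravcic, M. P. Brenner and S. Leibler, PNAS **112**, 54 (2015).
9. P. Sartori and S. Leibler, PNAS **117**, 114 (2020).
10. J. Fröhlich, R. Israel, E. H. Lieb and B. Simon, Commun. Math. Phys. **62**, 1 (1978).
11. M. Biskup, *Reflection positivity and phase transitions in lattice spin models*, in Lecture Notes in Math. **1970** (Springer, 2009).
12. R. Kotecký and S. B. Shlosman, Commun. Math. Phys. **83**, 493 (1982).
13. M. Biskup and R. Kotecký, Commun. Math. Phys. **264**, 631 (2006).
14. H.-O. Georgii and V. Zagrebnov, *Entropy-driven phase transitions in multitype lattice gas models*, arXiv:math/0002233.
15. H.-O. Georgii, *Gibbs Measures and Phase Transitions*, 2nd ed. (De Gruyter, 2011).
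16. J. H. Kim, C. Lee and J. Lee, *Two approaches to Sidorenko's conjecture*, arXiv:1310.4383, Theorem 1.2.
17. B. Knaster, C. Kuratowski and S. Mazurkiewicz, Fund. Math. **14**, 132 (1929).

# Supplementary Information

## I. The two entropy constraints: proof of Proposition 2

Write $\pi=\pi_\nu$. Apply (9) to the set of all components, and use $\log\sum_{ij}e^{J_{ij}}\ge H(\pi)+\pi(J)$. This gives
$$s(\nu)+d\,\pi(J)=P(J)\ge\log N+d\,[H(\pi)+\pi(J)-2\log N],$$
which is (4).

For (5), let $\rho$ be the marginal of the symmetric law $\pi$. Choose the even or the odd sublattice with equal probability, and choose a component $i$ with law $\rho$. Fill the chosen sublattice with $i$. Fill the other sublattice independently with law $\pi(i,\cdot)/\rho_i$.

This state is translation invariant and has contact distribution $\pi$, so it has the same energy as $\nu$. By (1), its entropy $\frac12[H(\pi)-H(\rho)]$ is at most $s(\nu)$. Finally, $H(\rho)\le\log N$. ∎

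## II. No retrieval above capacity: proof of Theorem 1(b)

By discarding targets, we may take $p=\lceil(1+\eta)e^{30\varepsilon}p_*\rceil$. Since $e^{30\varepsilon}\le e^{\Lambda/(2d)}$, we have
$$pq^2\to0,\qquad pq/Q^2\to0.$$
In particular $p\le q^{-2}\le N^2$.

**Typical targets.** By the Chernoff bound, with probability tending to one, $|S_\alpha|=(1+o(1))Q$ for all $\alpha$. Let $n_{ij}=|T_i\cap T_j|$ and
$$Y=\frac1{pQ^2}\sum_\alpha\sum_{i,j\in S_\alpha}\big(\sqrt{n_{ij}}-1\big).$$
Bound the summand by $n_{ij}-1$ for $i\ne j$, and by $\sqrt{n_{ii}-1}$ for $i=j$. This gives $\mathbb EY\le pq^2+\sqrt{pq}/Q\to0$, so $Y=o(1)$ with probability tending to one. Fix targets with both properties.

**Entropy of one retrieval state.** Let $b^\alpha_i=1$ for $i\in S_\alpha$ and $b_i^\alpha=q^2$ otherwise. Then $B_\alpha=\sum_ib_i^\alpha=(1+o(1))Q$. Put $r^\alpha=b^\alpha/B_\alpha$. Every translation-invariant state satisfies
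$$s(\nu)\le H(\sigma_0)\le-\nu(\log r^\alpha_{\sigma_0})=\log Q+2L\,\nu(\sigma_0\notin S_\alpha)+o(1).\tag{S1}$$

Suppose that equilibrium states $\nu^\alpha$ of one matrix $J$ retrieve the targets with error $\varepsilon$. Write $\pi^\alpha$ for their contact distributions. By concavity of $H$ and (3),
$$H(\pi^\alpha)\ge2s(\nu^\alpha)\ge2\log Q-2\varepsilon-o(1).\tag{S2}$$
Combining this with (S1) gives
$$\mathrm{KL}(\pi^\alpha\|r^\alpha\otimes r^\alpha)\le6\varepsilon+o(1).\tag{S3}$$

**A contact identifies its target.** Draw $\alpha$ uniformly, and then draw $(X,X')$ from $\pi^\alpha$. Conditional entropy is at most the cross entropy of any conditional law. Hence
$$H(\alpha|X,X')\le\mathbb E\log\frac{\sum_\beta b^\beta_Xb^\beta_{X'}}{b^\alpha_Xb^\alpha_{X'}}.$$

If $X$ or $X'$ lies outside $S_\alpha$, the ratio is at most $pq^{-4}\le q^{-6}$. This event has probability at most $2\varepsilon/L$, so it contributes at most $12\varepsilon$.

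Otherwise the ratio is at most $n_{XX'}(1+pq^2)$. Let $F_\alpha(i,j)=\log n_{ij}$ on $S_\alpha^2$ and $F_\alpha=0$ elsewhere. Applying (8) to $F_\alpha/2$ and using (S3),
$$\pi^\alpha(F_\alpha)\le12\varepsilon+o(1)+2B_\alpha^{-2}\sum_{i,j\in S_\alpha}\big(\sqrt{n_{ij}}-1\big).$$
The last term averages over $\alpha$ to $O(Y)=o(1)$. Therefore $H(\alpha|X,X')\le24\varepsilon+o(1)$.

**The averaged state.** The state $\bar\nu=p^{-1}\sum_\alpha\nu^\alpha$ is an equilibrium state. By (S1), $s(\bar\nu)\le\log Q+2\varepsilon+o(1)$. By (S2),
$$H(\pi_{\bar\nu})=H(X,X'|\alpha)+\log p-H(\alpha|X,X')\ge2\log Q+\log p-26\varepsilon-o(1).$$
Inserting these two estimates into (4) and (5) gives, respectively,
$$\log p\le(2-1/d)L+27\varepsilon+o(1),\qquad \log p\le\log N+30\varepsilon+o(1).$$
Thus $p\le(1+o(1))e^{30\varepsilon}p_*$, a contradiction. ∎

## III. Typical targets below capacity

In Sections III–VI we assume $d\ge3$ and $p\le(1-\eta)p_*$, and $J$ is given by (6). Put $\theta=Dq$ and $R=(\log N)^3$. By (2), $D\to\infty$ and $R=Q^{o(1)}$. The definition of $p_*$ gives
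$$q\le\theta\le q^{1/d},\qquad N\theta^d\le(1-\eta/2)Q,\qquad N\theta\le(1-\eta/2)Q^2.\tag{S4}$$

**Lemma 4.** *With probability tending to one, the following hold.*

*(i) Let $f+g\le d$. Let $i_1,\dots,i_f$ be regular components, not necessarily distinct, and let $\beta_1,\dots,\beta_g$ be distinct targets. Count the components $j$ for which there exist $\alpha_l\in T_{i_l}$ such that $\alpha_1,\dots,\alpha_f,\beta_1,\dots,\beta_g$ are distinct elements of $T_j$. This number is at most*
$$(1+1/\log N)\,N\theta^fq^g+R.$$

*(ii) Each $S_\alpha$ has $(1+o(1))Q$ elements, and all but $o(Q^2)$ of its pairs are bonded with label $\alpha$.*

*(iii) If $q\le N^{-1/(2d)}$, then $|T_i\cap T_j|\le K:=6d^2$ for all $i\ne j$.*

*Proof.* (i) Condition on $T_{i_1},\dots,T_{i_f}$. Each other component qualifies independently, with probability at most $D^fq^{f+g}=\theta^fq^g$. Put $\mu=N\theta^fq^g$ and $y=\mu/\log N+R/2$. The number of these components exceeds $\mu+y$ with probability at most
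$$e^{-y^2/(2(\mu+y))}\le e^{-c\log^2N}.$$
The components $i_1,\dots,i_f$ add at most $d\le R/2$ to the count. There are $N^{O(d)}$ choices of the data, so a union bound applies.

(ii) The sizes follow from the Chernoff bound. Given $i\in S_\alpha$, the variable $|T_i|-1$ is binomial with mean at most $(1-\eta)p_*q$. Since $D\to\infty$, the component $i$ is irregular with conditional probability $o(1)$. By the Chernoff bound, every target has $o(Q)$ irregular members. By (i) with $f=g=1$, a regular member of $S_\alpha$ shares a second target with at most $2Q\theta+R=o(Q)$ members of $S_\alpha$.

(iii) For a given pair, $\Pr(|T_i\cap T_j|\ge K)\le(pq^2)^K\le q^{K/d}\le N^{-3}$. ∎

Fix targets with these properties. Apply (9) to a target with $t_\alpha=0$ and use (ii). This gives
$$P(J)\ge\log Q-o(1).\tag{S5}$$

## IV. Weights of cube configurations

A cube is *good* if all its edges are bonded and it has one of the following types.

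- **Ordered with label $\alpha$:** its components are distinct, and all edges have label $\alpha$.
- **Mixed:** its components are distinct, and edges that share a vertex have different labels.
- **Localized (even or odd):** the vertices of that parity hold one component, and the other vertices hold distinct components.

Every other cube is *bad*.

The *pattern* of a fully bonded cube records which vertices hold equal components and which edges have equal labels. The bad event is a union of a number of *elementary* events that depends only on $d$. Each of these either specifies an unbonded edge or specifies a bad pattern.

**Lemma 5.** *For large $N$, the mixed type and the two localized types each have weight less than $1-\eta/5$. The weights of the elementary bad events sum to less than $\delta:=e^{-c\Lambda}$.*

*Proof.* For an event $A$ and a vertex $u\in\{0,1\}^d$, let $c_u$ be the largest number of ways to fill $u$ so that $A$ holds, given the other vertices.

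Fill the torus in lexicographic order. Apart from $o(V)$ sites, each site is the last vertex of the cube of which it is the top corner. It therefore has at most $c_u$ choices, where $u$ is its class modulo 2. Since $J\le0$, (S5) gives
$$\mathsf W(A)\le(1+o(1))\prod_u(c_u/Q)^{1/2^d}.\tag{S6}$$

**Mixed and localized cubes.** For the mixed type, Lemma 4(i) gives $c_u\le(1+o(1))N\theta^d+R$ at every vertex. For a localized type, $c_u\le1$ on one parity class and $c_u\le(1+o(1))N\theta+R$ on the other. By (S4) and (S6), all three weights are at most $(1+o(1))\sqrt{1-\eta/2}$.

**An unbonded edge.** A given edge of the cube corresponds to $V/2^{d-1}$ edges of the torus. Each contributes a factor $q^{2^d}$ when unbonded. The weight is therefore at most $(1+o(1))Nq^2/Q=O(q)$.

**Bad patterns.** It remains to prove
$$\prod_u(c_u/Q)=O(e^{-c\Lambda})\tag{S7}$$
for every bad pattern. Let $U$ be the set of vertices whose component also appears at another vertex. Then $c_u\le1$ for $u\in U$.

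A label on an edge at $u$ is *old* at $u$ if it also appears on an edge not containing $u$. Otherwise it is *new*. Old labels are determined by the other vertices. A new label belongs to $T_i$ for the regular component $i$ at a neighbour specified by the pattern.

**Case 1: $q\ge N^{-1/(2d)}$.** Let $f_u$ and $g_u$ count the new and old labels at $u$. We have $Nq^{f_u/d+g_u}\ge Nq^d\ge\sqrt N$. Lemma 4(i) and (S4) thus give
$$c_u\le2Nq^{f_u/d+g_u}.$$
For $u\in U$, this bound improves by a factor $N^{-1/2}$. Hence
$$\prod_u(c_u/Q)=O\big(q^EN^{-|U|/2}\big),\qquad E=\sum_u\Big(\frac{f_u}d+g_u-1\Big).$$

We regroup $E$ by labels. Suppose a label appears on $e$ edges that cover $v$ vertices, and that $v_0$ of these vertices lie on all $e$ edges. The cube has $d2^{d-1}$ edges, so $E$ is the sum over labels of
$$\frac{v_0}d+(v-v_0)-\frac{2e}d.$$
There are three possibilities.

- For a single edge, this term is zero.
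- For a star with $e\ge2$ edges, it equals $1/d+e(1-2/d)>0$.
- Otherwise $v_0=0$ and it equals $v-2e/d\ge0$. Equality requires every covered vertex to have the label on all $d$ of its edges, so the label covers the whole cube.

Thus $E$ is a nonnegative multiple of $1/d$. If $E=0$ and $U=\emptyset$, the pattern is mixed or ordered. A bad pattern therefore has $E\ge1/d$ or $U\ne\emptyset$, and (S7) follows.

**Case 2: $q<N^{-1/(2d)}$.** For $u\notin U$, let $k_u$ be the number of distinct components at its neighbours. Let $m_u$ be the number of labels at $u$. A pair of components determines its label, so $m_u\le k_u$.

Call a label *free* at $u$ if it is new and all neighbours reached through it hold the same component. Given the other vertices, a label that is not free has at most $K$ possible values. Indeed, it is either old, or it lies in $T_i\cap T_j$ for two distinct known components, and then Lemma 4(iii) applies.

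If all labels at $u$ are free, then $m_u=k_u$. The two bounds in (S4) interpolate to
$$N\theta^k=(N\theta^d)^{\frac{k-1}{d-1}}(N\theta)^{\frac{d-k}{d-1}}\le Q^{1+\frac{d-k}{d-1}}.$$
Lemma 4(i) then gives
$$c_u/Q=O\big(Q^{(d-k_u)/(d-1)}\big).\tag{S8}$$

If some label at $u$ is not free, choose the values of the non-free labels first. Lemma 4(i) and $q\le\theta$ give
$$c_u/Q=O\big(\theta^{m_u-1}+R/Q\big).\tag{S9}$$
In particular, (S8) holds for every $u\notin U$.

*Suppose $U\ne\emptyset$.* A vertex $u\notin U$ with $k_u<d$ has at least $d-k_u+1$ neighbours in $U$. Moreover,
$$d-k_u+1\ge\frac{d(d-k_u)}{d-1},$$
with equality only for $k_u=1$. At most $d|U|$ edges leave $U$, so
$$\sum_{u\notin U}\frac{d-k_u}{d-1}\le|U|.\tag{S10}$$

Equality in (S10) forces every neighbour $u$ of a vertex in $U$ to lie outside $U$ and to have $k_u=1$. By connectedness, one parity class then holds a single component and the other class lies outside $U$. Such a pattern is localized.

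For a bad pattern, the two sides of (S10) therefore differ by at least $1/(d-1)$. By (S8), the product in (S7) is $O(Q^{-1/(d-1)})$.

*Suppose $U=\emptyset$.* Every $k_u$ equals $d$, so every factor $c_u/Q$ is $O(1)$. If some vertex has $m_u\ge2$ and a label that is not free, (S9) proves (S7).

Otherwise each vertex either has $m_u=1$ or has $d$ free labels. The two kinds cannot be adjacent, because the label of their common edge would be old at the vertex of the second kind. So all vertices are of one kind, and the pattern is ordered or mixed. ∎

## V. Every phase retrieves one target

**Lemma 6.** *Let $\nu$ be any equilibrium state and $\mathcal A$ a finite set of cubes. Then*
$$\nu(\text{all cubes of }\mathcal A\text{ are bad})\le\delta^{|\mathcal A|}.$$
*For the mixed type and for each localized type, the probability that all cubes of $\mathcal A$ have that type is at most $(1-\eta/5)^{|\mathcal A|}$.*

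*Proof.* Fix one of these events, and let $w$ be the claimed bound. In the box $\{0,\dots,2n-1\}^d$, place $m$ disjoint translates of $\mathcal A$ by even vectors, with $m$ of order $V$. Let $X_1,\dots,X_m$ be the indicators of the event on these translates.

By (10) and Lemma 5, for large $n$ any $k$ of the indicators equal one simultaneously with $\mathbb P_n$-probability at most $w^k$. For the bad event, this follows by summing over the elementary events on each cube. Expanding $\prod_l(1+(e^\lambda-1)X_l)$ for $\lambda>0$ gives
$$\mathbb P_n\big(e^{\lambda\sum_lX_l}\big)\le\big(1+(e^\lambda-1)w\big)^m.$$

The marginal of $\nu$ on the box has relative entropy
$$V\,[P(J)-s(\nu)-d\,\pi_\nu(J)]+o(V)=o(V)$$
with respect to $\mathbb P_n$. Apply (8), divide by $m$, and let $n\to\infty$. This yields
$$\lambda\,\nu(X_1)\le\log\big(1+(e^\lambda-1)w\big).$$
Now divide by $\lambda$ and let $\lambda\downarrow0$. ∎

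**Lemma 7.** *Let $O_\alpha$ be the event that the cube at the origin is ordered with label $\alpha$. There is $\delta'=O(\sqrt\delta)$ such that every phase satisfies $\nu(O_\alpha)\ge1-\delta'$ for some $\alpha$.*

*Proof.* A single square of a good cube determines its type, including its label or parity. Its diagonals reveal localization, and two adjacent edges distinguish ordered from mixed. Since $d\ge3$, cubes that share a face share a square. Good cubes that share a face therefore have the same type.

Consider a row of $\ell=\lceil\delta^{-1/2}\rceil$ cubes. If the first is not ordered, then either some cube in the row is bad or all have the same non-ordered type. By Lemma 6,
$$\nu(\text{a given cube is not ordered})\le\ell\delta+3(1-\eta/5)^\ell=O(\sqrt\delta).$$

Next take two cubes on a common coordinate line, and a planar layer of cubes containing both. Suppose no face-connected path of good cubes in the layer joins them. By planar duality, with diagonal steps allowed for bad cubes, one of three things happens:

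- one of the two cubes is bad;
- one of them is surrounded by a circuit of bad cubes;
- there is an infinite path of bad cubes.

By Lemma 6, the last event has probability zero. The first two have total probability at most $2\delta+2\sum_{k\ge4}k(8\delta)^k=O(\delta)$.

Any two cubes are linked by at most $d$ such steps. So any two cubes are ordered with the same label with probability $1-O(\sqrt\delta)$, uniformly in their distance. Average the position of the second cube over a large box. The ergodic theorem gives
$$\max_\alpha\nu(O_\alpha)\ge\sum_\alpha\nu(O_\alpha)^2\ge1-O(\sqrt\delta).\qquad∎$$

By (2), $\delta'L\to0$. Let $\nu$ be an equilibrium state with $\nu(O_\alpha)\ge1-\delta'$. Then $\nu(\sigma_0\notin S_\alpha)\le\delta'$. Since $J\le0$, (S5) gives $s(\nu)\ge P(J)\ge\log Q-o(1)$. Hence **$\nu$ retrieves $S_\alpha$ with error $o(1)$**.

For the same state, (S1) gives $s(\nu)\le\log Q+o(1)$, and $J\le0$ gives $\pi_\nu(J)\le(1-\delta')t_\alpha$. Comparing with (S5), we obtain
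$$t_\alpha\ge-o(1).\tag{S11}$$

## VI. Exact coexistence: proof of Theorem 1(a)

For $\lambda$ in the probability simplex on the $p$ targets, set
$$t_\alpha(\lambda)=\frac{\lambda_\alpha}{\max_\beta\lambda_\beta}-1.$$
This map is continuous, takes values in $[-1,0]^p$, and has $\max_\alpha t_\alpha=0$.

Let $F_\alpha$ be the set of $\lambda$ for which some equilibrium state has $\nu(O_\alpha)\ge1-\delta'$. This set is closed, because $O_\alpha$ is a local event and limits of equilibrium states are equilibrium states.

By Lemma 7, every $\lambda$ belongs to some $F_\alpha$. For large $N$, (S11) then gives $t_\alpha>-1$, which means $\lambda_\alpha>0$. The KKM lemma provides a point that belongs to all the sets $F_\alpha$.

At this point, each $\alpha$ has an equilibrium state with $\nu(O_\alpha)\ge1-\delta'$. Some ergodic component of that state satisfies the same inequality. These $p$ phases are distinct, because the events $O_\alpha$ are disjoint. By Section V, each retrieves its target with error $o(1)$, and every other phase also retrieves a target. By (S11), all $t_\alpha$ are $o(1)$. ∎

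## VII. Arbitrary finite-range interactions: proof of Theorem 3

Let $\tau$ be the configuration on the $z$ sites that determine the conditional law of $\sigma_0$. Write this conditional law as $\bar\rho_i\,h(i|\tau)$. The function $h$ is the same in all Gibbs states. Let $G_\alpha(\tau)$ be the density of $\tau$ under $\nu^\alpha$ with respect to $\bar\rho^{\otimes z}$, and let $\overline{\mathbb E}$ denote expectation under $\bar\rho^{\otimes z}$.

The inequality $H(\sigma_A)\ge|A|s$, applied to these $z$ sites together with the origin, gives
$$\nu^\alpha(\log G_\alpha+\log h)\le(z+1)I.$$
The negative part of each logarithm has mean at most $1/e$, because $-y\log y\le1/e$. So the means of the two positive parts sum to at most $(z+1)I+1$.

Put $\kappa=2((z+1)I+1)/a$. By Markov's inequality, the event that $G_\alpha>e^\kappa$ or $h>e^\kappa$ has $\nu^\alpha$-probability at most $a/2$. Define
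$$\tilde G_\alpha=G_\alpha\mathbf 1_{G_\alpha\le e^\kappa},\qquad \tilde h=h\,\mathbf 1_{h\le e^\kappa},\qquad m_\alpha(\tau)=\sum_i\bar\rho_i\,\tilde h(i|\tau)\,g_i^\alpha.$$

Since $|g_i^\alpha|\le1$, the truncation lowers the overlap by at most $a/2$. Thus $\overline{\mathbb E}[\tilde G_\alpha m_\alpha]\ge a/2$. Also $\overline{\mathbb E}[\tilde G_\alpha^2]\le e^\kappa$. The Cauchy–Schwarz inequality gives
$$\overline{\mathbb E}[m_\alpha^2]\ge\tfrac14a^2e^{-\kappa}.$$

On the other hand, for every $\tau$ the bound on the Gram matrix gives
$$\sum_\alpha m_\alpha(\tau)^2\le\Gamma\sum_i\bar\rho_i\,\tilde h(i|\tau)^2\le\Gamma e^\kappa.$$
Summing the previous inequality over $\alpha$ yields $p\le4\Gamma a^{-2}e^{2\kappa}$, which is (7). ∎
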